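# LIMITS OF PARAMETER SELECTION FOR NEWTON-LIKE METHODS ON THE SEMICONDUCTOR POISSON EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a scalar damping parameter or time step can help Newton's method on discretizations of the semiconductor Poisson equation which obey a maximum principle. Let $R$ bound the initial error in the maximum norm, and take the worst case over all dimensions and coefficients. To reduce the error to 1, the best nonnegative damping which decreases the energy takes $e^{R/2}$ steps, up to powers of $R$. The best time steps without damping take $e^R-O(R)$ steps. The lower bounds hold even for parameters chosen with knowledge of the solution.

## 1. Introduction.

The subject of this paper is the system

$$g(u)=Au+F(u)-b=0,\qquad F(u)_i=\alpha_ie^{u_i}-\beta_ie^{-u_i},\qquad \alpha_i,\beta_i>0. \tag{1.1}$$

The $n\times n$ matrix $A$ will always be *admissible*: it is symmetric, its off-diagonal entries are nonpositive, and its row sums are nonnegative. Such systems result when five-point differences, or lumped linear elements on a nonobtuse mesh, are applied to

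$$-\Delta u+e^{u-v}-e^{w-u}=k(x,y) \tag{1.2}$$

with given $v$ and $w$. The mapping $g$ is the gradient of a uniformly convex energy $V$, and so has a unique zero $u^*$.

Equation (1.2) is the model problem of Bank and Rose [2]. Their two methods are special cases of

$$(\lambda_kI+g'(u^k))x^k=-g(u^k),\qquad u^{k+1}=u^k+t_kx^k,\qquad t_k,\lambda_k\ge0. \tag{1.3}$$

The *t-method* has $\lambda_k=0$ and finds $t_k$, possibly larger than 1, by a search which lowers $V$. The *s-method*, now known as pseudo-transient continuation [7], has $t_k=1$ and time steps $s_k=1/\lambda_k$. It is shown in [2] that suitable parameters make both methods globally and quadratically convergent. We ask how soon the quadratic phase can be made to begin.

Let $\|\cdot\|$ denote the maximum norm, put $\varepsilon_k=\|u^k-u^*\|$, and suppose $\varepsilon_0\le R$. When $\varepsilon_k\le1$, a full Newton step gives $\varepsilon_{k+1}\le0.72\,\varepsilon_k^2$; see (3.2). We therefore count the steps, in exact arithmetic, needed to reach $\varepsilon_k\le1$.

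The closest general results known to us concern objectives whose Hessians vary slowly in a relative sense. The bound of Karimireddy, Stich and Jaggi [5] for damped Newton steps, applied to (1.1), is exponential in the diameter of the initial level set of $V$. They also give an example in which a line search does worse than a trust region step. The method of Cohen, Mądry, Tsipras and Vladu [4] depends only linearly on that diameter, but it solves box-constrained subproblems and is not of the form (1.3). These results do not settle whether some other choice of parameters makes (1.3) fast. Moreover, the diameter is not bounded in terms of $R$ alone.

In § 2 we give, for $R\ge24$ and every admissible $A$ of order at least $e^{R/2}$, a problem on which any damping rule that decreases the energy or the residual needs $e^{R/2}/(200R)$ steps. For order at least $e^R$, we show that both parameters together, with $t_k\le T$ for some $T\ge1$ and no descent requirement, still need $e^{R/4}/(15\sqrt T)$ steps.

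In § 3 we show that the exponent $R/2$ is exact. One sequence $t_k$, depending only on $R$, decreases $V$ and reaches error 1 on every problem (1.1) in $O(R^3e^{R/2})$ steps.

Section 4 treats the s-method. For $R\ge2$ and $n\ge e^R$, its worst case under the best time steps is within $R+1$ steps of that of Newton's method itself.

We use two properties of $A$, both read off from

$$(Az)_i=\sum_{j\ne i}|a_{ij}|(z_i-z_j)+\Big(\sum_ja_{ij}\Big)z_i.$$

The first is the *maximum principle*: if $z$ has a nonnegative maximum at $i$, then $(Az)_i\ge0$. The second is a discrete form of Kato's inequality [6]: if $\chi$ is nondecreasing and $\varphi(y)=\int_0^y\chi$, then

$$A\varphi(z)\le\chi(z)\,Az. \tag{1.4}$$

Here and below, functions, products and inequalities of vectors are taken componentwise.

## 2. Slowly converging examples.

Throughout this section $R\ge24$, and

$$r=R/2,\qquad S=\sinh r,\qquad m=\lfloor e^r\rfloor,\qquad c_0=4e^r(1+\|A\|).$$

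Let $u^*=(r,\dots,r)^T$ and

$$g(u)_i=(A(u-u^*))_i+c_i(\sinh u_i-S),\qquad c_i\ge c_0. \tag{2.1}$$

A *block* is a set of $m$ indices which have a common weight $c_i$ and the starting values

$$-\log1,\ -\log2,\ \dots,\ -\log m.$$

Indices outside the blocks have weight $c_0$ and start at $r$. Thus $\varepsilon_0\le R$. *Example I* has one block, of weight $c_0$. *Example II* has $m$ disjoint blocks, of weights $c_0e^{lr}$, $0\le l<m$.

Every component of a block has to pass through the origin, where its Newton correction is about $S$. The starting values are staggered so that some component is always close to the origin. A path with many sharp turns similarly underlies lower bounds for interior point methods [1].

**PROPOSITION 1.** *Apply* (1.3) *to Example* I *with all $\lambda_k=0$, or to Example* II *with any $\lambda_k\ge0$. For any $t_k\ge0$, if $\varepsilon_N\le1$ then*

$$\max_{k\le N}\varepsilon_k\ge\frac{e^{R/2}}{55N}-R. \tag{2.2}$$

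*Proof.* We first bound the coupling between components. Dropping the index $k$, put $v=u+x-u^*$ and $\kappa=\lambda/c_i$. Row $i$ of (1.3) reads

$$x_i=\frac{S-\sinh u_i-\delta_i}{\cosh u_i+\kappa},\qquad \delta_i=(Av)_i/c_i. \tag{2.3}$$

The maximum principle, applied to $\pm v$, gives $\|v\|\le\varepsilon_k+S+1$. Hence

$$|\delta_i|\le(\varepsilon_k+S+1)/(4e^r). \tag{2.4}$$

We may assume that $N<m$ and that $\varepsilon_k\le e^r$ for all $k\le N$, since otherwise (2.2) is immediate. Then $|\delta_i|\le\frac12$.

For a given step and block, and for $y\in[-r,0]$, define

$$p=e^{-y},\qquad \Delta(y)=t\,\frac{S-\sinh y}{\cosh y+\kappa},\qquad t'=\frac t{1+\kappa}.$$

Since $S-\sinh y\le e^r$ and $\cosh y+\kappa\ge\max(p/2,1+\kappa)$,

$$p\,\Delta(y)\le\min(2te^r,\ t'e^{2r}). \tag{2.5}$$

Call the step *short* for the block if $p\Delta(y)\le e^r/(4N)$ on $[-r,0]$, and *long* if $t'\ge1/(16N)$.

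If the step is neither, then (2.5) gives $t>1/(8N)$ and $e^{-r}/(4N)<t'<1/(16N)$. It follows that $\kappa>1$ and

$$e^{-r}/(4N)<tc_i/\lambda<1/(8N).$$

This cannot happen when $\lambda=0$. In Example II it happens for at most one block in each step, because the weights differ by factors of at least $e^r$. As $N<m$, either example has a block for which each of the $N$ steps is short or long. Number its components $1,\dots,m$ so that $p_j=e^{-u_j}$ is initially $j$.

Consider a short step, and let $\Phi(p)=pe^{-\Delta(y)}$ on $[1,e^r]$. Then

$$\Phi'(p)=e^{-\Delta}\Big(1-\frac{t\cosh y}{\cosh y+\kappa}+\frac{\Delta\,|\sinh y|}{\cosh y+\kappa}\Big).$$

The subtracted term is at most $p\Delta/S<1$, and the last term is at most $\Delta$. Thus

$$0\le\Phi'\le1. \tag{2.6}$$

By (2.3), the true increment of a component at $y$ differs from $\Delta(y)$ by at most $\Delta(y)/(2S)$. So the value of $p$ decreases, by at most $e^r/(2N)$. Its new value differs from $\Phi(p)$ by at most $p\Delta/(2S)\le1/(2N)$.

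Suppose the first $k\le N$ steps are short. Then $p_m\ge m-e^r/2>1$. We claim that there is an index $j_0$ for which

$$p_{j_0}\le3,\qquad 1\le p_j\le e^r\ \ (j_0\le j\le m),\qquad p_{j+1}-p_j\le1+k/N\ \ (j_0\le j<m).$$

For $k=0$ take $j_0=1$. By (2.6) and the estimate following it, a short step raises the bound on the differences by at most $1/N$. If no $p_j$ with $j\ge j_0$ falls below 1, we keep $j_0$. Otherwise let $j<m$ be the last index for which this occurs. Then $p_{j+1}<3$, and we take $j_0=j+1$. This proves the claim.

The steps cannot all be short, for then $u_m^N<0$ and $\varepsilon_N>r$. The first step which is not short is long. When it is taken, $-\log3\le u_{j_0}\le0$, so $\cosh u_{j_0}\le5/3$. By (2.3), this component increases by at least

$$\tfrac35\,t'\,(S-\tfrac12)\ge e^r/(55N).$$

Since $r+\log3\le R$, (2.2) follows. □

A fast iteration must therefore overshoot by an exponentially large amount. The usual safeguards forbid this.

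**THEOREM 1.** *Let $R\ge24$, and let $A$ be admissible of order $n\ge e^{R/2}$. There are a system* (1.1) *with this matrix and a starting point with $\varepsilon_0\le R$ for which the following holds. Let $\lambda_k=0$ and $t_k\ge0$, and suppose that each step satisfies*

$$V(u^{k+1})\le V(u^k)\qquad\text{or}\qquad\|g(u^{k+1})\|_2\le\|g(u^0)\|_2. \tag{2.7}$$

*Then $\varepsilon_N\le1$ requires $N\ge e^{R/2}/(200R)$.*

*Proof.* Take Example I. Since $g'\succeq c_0I$, we have $V(u)-V(u^*)\le\|g(u)\|_2^2/(2c_0)$ for every $u$. Also

$$\|g(u^0)\|_2\le\sqrt m\,(R\|A\|+2c_0S)\le1.1\,c_0e^{3r/2}.$$

Induction with (2.7) now gives $V(u^k)-V(u^*)\le c_0e^{3r}$.

On the other hand, $A$ is positive semidefinite, so

$$V(u)-V(u^*)\ge c_0\sum_iB(u_i),\qquad B(y)=\cosh y-\cosh r-S(y-r).$$

The function $B$ is convex and nonnegative, with $B(r)=0$ and $B(\pm4r)>e^{3r}$. Hence $\|u^k\|\le4r$ and $\varepsilon_k\le5R/2$. Now apply (2.2). □

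Theorem 1 covers exact line searches, Armijo searches on $V$ or on $\|g\|_2$, and algorithm *step* of [2] with its overdamping. Taking $R=2\log n$, we see that an initial error of only $2\log n$ can cost $n/(400\log n)$ steps when $n\ge e^{12}$.

The cost remains exponential if the safeguards are dropped and both parameters are used.

**THEOREM 2.** *Let $R\ge24$, and let $A$ be admissible of order $n\ge e^R$. There are a system* (1.1) *with this matrix and a starting point with $\varepsilon_0\le R$ for which the following holds. If $T\ge1$, $0\le t_k\le T$ and $\lambda_k\ge0$, then $\varepsilon_N\le1$ requires $N>e^{R/4}/(15\sqrt T)$.*

*Proof.* Take Example II. Suppose $\varepsilon_k>R+1$, and let this error be attained at $i$. Then $|u_i|>r+1$, and (2.4) gives $|\delta_i|\le|u_i|$. Thus $S+|\delta_i|\le\cosh u_i$, and $|x_i|\le2$ by (2.3). Hence $\varepsilon_{k+1}\ge\varepsilon_k-2T$.

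If $\varepsilon_N\le1$, it follows that $\max_{k\le N}\varepsilon_k\le R+1+2TN$. With (2.2) we obtain

$$e^{R/2}\le55N(2R+1)+110\,TN^2.$$

For $N\le e^{R/4}/(15\sqrt T)$ and $R\ge24$, each term on the right is less than $\frac12e^{R/2}$, a contradiction. □

## 3. Nearly optimal damping.

A translation of $u$ changes only $\alpha$, $\beta$ and $b$, so from now on we take $u^*=0$. Write

$$\rho=\alpha e^u,\qquad \sigma=\beta e^{-u},\qquad F=\rho-\sigma,\qquad D=\rho+\sigma,\qquad F_*=\alpha-\beta.$$

Then $g=Au+F-F_*$ and $g'=A+\operatorname{diag}D$. A subscript $0$, $j$ or $k$ on these vectors denotes evaluation at that iterate. The substitution $u\to-u$ interchanges $\alpha$ and $\beta$, so it will often suffice to prove one-sided bounds.

Observe that

$$F_*-F=\rho(e^{-u}-1)+\sigma(1-e^u)\le D(e^{-u}-1). \tag{3.1}$$

The Newton correction $x$ satisfies $A(u+x)=F_*-F-Dx$. At a positive maximum of $u+x$ we therefore have $x_i\le e^{-u_i}-1$. Hence

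$$\|u+x\|\le e^{\|u\|}-1-\|u\|,\qquad \|x\|\le e^{\|u\|}-1. \tag{3.2}$$

This gives the local convergence quoted in § 1. To reach the unit ball, we let the damping parameter grow linearly and then hold it fixed.

**THEOREM 3.** *There is an absolute constant $K$ with the following property. Let $R\ge K$, and set*

$$M=\lceil K^2R^2e^{R/2}\rceil,\qquad t_k=\min(k+1,M)/M^2,\qquad\lambda_k=0.$$

*There is an $N\le(R+6)M$, depending only on $R$, such that $\varepsilon_N\le1$ for every system* (1.1) *with admissible $A$ and every starting point with $\varepsilon_0\le R$. Moreover, $V(u^{k+1})\le V(u^k)$ for $k<N$.*

The iterates nearly follow the curve $g(u)=\theta g(u^0)$, but nothing corrects their departure from it. The proof bounds that departure up to a term $Aq$, which the maximum principle can absorb.

*Proof.* The letter $C$ denotes absolute constants which do not depend on $K$. Put

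$$\theta_k=\prod_{j<k}(1-t_j),\qquad\tau_k=1-\theta_k,\qquad X=KRe^{R/2},$$

and, for $k\ge1$, let $Y_k=e^{R/2}\sqrt{\theta_k/\tau_k}$. From $\theta_k\le\exp(-\sum_{j<k}t_j)$ we get, for $k\ge1$,

$$\sqrt{\tau_k}\ge\frac{\min(k,M)}{2M},\qquad t_k\le\frac{4\sqrt{\tau_k}}M,\qquad\theta_k\le e^{1-k/M}. \tag{3.3}$$

Let $N$ be the first index with $\theta_N\le e^{-R}/100$. Then $N\le(R+6)M$.

By (3.2), $\|x^0\|\le e^R$. We prove by induction that

$$\|x^k\|\le KRY_k,\qquad 1\le k<N. \tag{3.4}$$

As long as $\tau_k\le e^{-R}/100$, the stronger bound $\|x^k\|\le3e^R\le Y_k$ holds. Indeed, if it holds before step $k$, then $\|u^k-u^0\|\le3e^R\tau_k/\theta_k\le1$, and (3.2) gives it at step $k$.

Now fix $k\le N$ with $\tau_k>e^{-R}/100$, and assume (3.4) for the earlier indices. We omit the index $k$. For $j<k$ let $\Delta_j=t_jx^j$. By (3.3) and (3.4), $\|\Delta_j\|\le4X/M\le1$. Splitting the sums at $j=M$ and using (3.3), we also find

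$$\sum_{1\le j<k}t_j\sqrt{\theta_j/\tau_j}\le C\sqrt\tau,\qquad\sum_{1\le j<k}t_j/\tau_j\le C(\log M+N/M)\le CR.$$

Consequently

$$\ell:=\sum_{j<k}\|\Delta_j\|\le CX\sqrt\tau,\qquad\sum_{j<k}t_j\|x^j\|^2/\theta_j\le CRX^2. \tag{3.5}$$

In particular, for large $K$,

$$t\ell/\tau\le CX/M\le1/16. \tag{3.6}$$

*The linearization error.* Let $\nu_j=F_{j+1}-F_j-D_j\Delta_j$. Then $|\nu_j|\le D_j\Delta_j^2$ and $g_{j+1}=(1-t_j)g_j+\nu_j$. Therefore

$$g_j=\theta_j(g_0+G_j),\qquad G_j=\sum_{l<j}\nu_l/\theta_{l+1}.$$

Put $h_j=t_j\theta_j$, $\xi_j=x^j/\theta_j$ and $d=(u-u^0)/\tau$. With all sums taken over $j<k$,

$$A\xi_j+D_j\xi_j=-g_0-G_j,\qquad\sum h_j=\tau,\qquad\sum h_j(\xi_j-d)=0. \tag{3.7}$$

Define the nonnegative vectors

$$Q=\sum h_j(\xi_j-d)^2,\qquad W=\sum h_jD_j\xi_j^2,\qquad\Gamma=\sum|\nu_j|/\theta_{j+1}.$$

Since $\Delta_j=h_j\xi_j$ and $h_j/\theta_{j+1}\le2t$, we have $|G_j|\le\Gamma\le2tW$ for $j\le k$.

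Apply (1.4), with $\varphi(y)=y^2$, to each term of $Q$. By the last identity in (3.7), the contributions of $Ad$ and $g_0$ vanish. Thus

$$\begin{aligned}AQ&\le-2\sum h_j(\xi_j-d)(D_j\xi_j+G_j)\\&=-2W+2d\Big(F-F_0-\sum\nu_j\Big)-2\sum(\Delta_j-h_jd)G_j\\&\le-2W+2|d|(D+D_0)+6(\ell/\tau)\Gamma.\end{aligned}$$

By (3.6), the last term is at most $W$. Set $E=\theta G_k$, $q=2\theta tQ$ and $\eta=4t|d|$. Multiplication by $2\theta t$ gives

$$|E|+Aq\le\theta\eta(D+D_0),\qquad0\le\eta\le\tfrac14. \tag{3.8}$$

Since $Q\le\sum h_j\xi_j^2$, (3.3) and (3.5) give

$$0\le q\le C\theta\sqrt\tau\,Re^{R/2}. \tag{3.9}$$

*The size of the iterate.* The vector $z=u-\theta u^0$ satisfies

$$Az=\theta F_0+\tau F_*-F+E. \tag{3.10}$$

By (3.8),

$$A(z+q)\le\big[\tfrac54\theta\rho_0+\tau\alpha-(1-\tfrac\theta4)\rho\big]+\big[(1+\tfrac\theta4)\sigma-\tfrac34\theta\sigma_0-\tau\beta\big]. \tag{3.11}$$

In a component where $z\ge2R+1$ we have $u\ge R+1$. There $\rho_0,\alpha\le\rho/e$ and $\sigma_0,\beta\ge e\sigma$, so both brackets are negative. Hence $z+q$ cannot have a positive maximum in such a component, and

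$$\|z\|\le3R+\|q\|,\qquad\|u\|\le4R+\|q\|. \tag{3.12}$$

*The size of the correction.* Suppose $k<N$. Define the number $L$ by $e^L=e^{\theta R}/Y$, so that also $\theta e^{\tau R}=\tau Ye^{-L}$. Since $u=z+\theta u^0$ and $u-u^0=z-\tau u^0$,

$$\alpha\le DYe^{L-z},\qquad\theta\rho_0\le\tau DYe^{-L-z},\qquad\theta\sigma_0\le\tau DYe^{z-L}. \tag{3.13}$$

We also have $|u-u^0|\le Re^{|z|}$, and hence $\eta\le16Re^{|z|}/(M\sqrt\tau)$. The function $\tau e^{(1-\tau)R}$ is log-concave, so its endpoint values show that it is at least $1/200$ on $[e^{-R}/100,1]$. Thus $e^L\ge e^{-R/2}/(200\sqrt\tau)$. For large $K$ we conclude that

$$\eta\le\min(1,e^{L+|z|}). \tag{3.14}$$

Let

$$\chi(y)=\begin{cases}-1,&y<L,\\ \min(1,e^{L+y})-e^{L-y},&y\ge L,\end{cases}\qquad\varphi(y)=\int_0^y\chi.$$

The function $\chi$ is nondecreasing and $|\chi|\le1$. Consider

$$p=u+x+(\varphi(z)+q)/\tau.$$

Writing $\chi$ for $\chi(z)$, we obtain from (1.4), (3.8) and (3.10)

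$$\begin{aligned}\tau(Ap+Dx)&\le\tau(F_*-F)+\chi\,(\theta F_0+\tau F_*-F)+\theta\eta(D+D_0)\\&\le(1+\chi)\tau\alpha+(\eta+\chi)\theta\rho_0+(\eta-\chi)\theta\sigma_0+3D.\end{aligned}$$

In a component where $p$ has a nonnegative maximum, (3.13) therefore gives

$$x\le Y\big[(1+\chi)e^{L-z}+(\eta+\chi)_+e^{-L-z}+(\eta-\chi)_+e^{z-L}\big]+3/\tau.$$

If $z<L$, the first two terms in the bracket vanish and the third is at most 2. If $z\ge L$, then (3.14) implies $\eta\le\min(1,e^{L+z})+e^{L-z}$. Hence $\eta+\chi\le2e^{L+z}$ and $\eta-\chi\le2e^{L-z}$, and each term is at most 2.

Thus $x\le6Y+3/\tau$ in that component. This bounds $\max p$ whenever it is nonnegative, and so bounds every component of $x$ from above. Using symmetry and (3.12), we get

$$\|x\|\le6Y+\frac{3+2\|u\|+2\|z\|+\|q\|}\tau\le6Y+\frac{17R+5\|q\|}\tau.$$

Both $\theta$ and $\tau$ exceed $e^{-R}/100$, so $(\tau Y)^2=\theta\tau e^R\ge1/200$. By (3.9), $\|q\|/\tau\le CRY$. Hence $\|x\|\le CRY$, and taking $K\ge C$ completes the proof of (3.4).

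*The last iterate.* Let $k=N$. Then $\theta\rho_0\le\alpha/100$ and $\theta R\le1/100$. In a component where $z\ge\frac12$ we have $\rho\ge1.6\,\alpha$ and $\sigma\le0.62\,\beta$, so both brackets in (3.11) are negative. Thus $\|z\|\le\frac12+\|q\|$. By (3.9), $\|q\|\le CRe^{-R/2}\le\frac14$ for large $K$, and $\varepsilon_N\le1$ follows.

Finally, for $j<N$ we have $|\nu_j|\le t_jD_j|x^j|$, so

$$(x^j)^Tg_{j+1}\le-(1-2t_j)\,(x^j)^Tg'(u^j)x^j\le0.$$

Convexity of $V$ gives $V(u^{j+1})\le V(u^j)$. □

Theorems 1 and 3 combine to give the following.

**COROLLARY 1.** *Take the worst case over all systems* (1.1) *with admissible $A$ and all starting points with $\varepsilon_0\le R$. As $R\to\infty$, the least number of steps in which nonnegative damping, with $\lambda_k=0$ and subject to* (2.7), *can reach error* 1 *is $e^{R/2+O(\log R)}$.*

## 4. Time steps without damping.

In this section $t_k=1$, $R\ge2$, $u^*=0$ and $\|u^0\|\le R$. Let

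$$\psi(y)=y-1+e^{-y}$$

be the Newton map for $e^y=1$. For $n=1$, global convergence of Newton's method is covered by Thorlund-Petersen's result [8] on sums of increasing convex and concave functions. For comparison with the s-method we need a count of steps which is uniform in $n$.

Fix a component $i$, and regard $F$ and $D$ as scalar functions. Equation (1.3) becomes

$$(Au^{k+1})_i=-H_{u_i^k}(u_i^{k+1}),\qquad H_y(w)=F(y)-F_*+(D(y)+\lambda_k)(w-y). \tag{4.1}$$

We call $u_i^k$ the *predecessor* of $u_i^{k+1}$. If $Q<P$ and $y,y'\in[Q,P]$, then

$$H_y(P)>H_{y'}(Q), \tag{4.2}$$

whatever nonnegative values of $\lambda$ are used on the two sides. This is clear if $y\ge y'$. If $y<y'$, it follows from $F(y')-F(y)<(D(y)+D(y'))(y'-y)$, which holds because $D$ is positive and convex.

**PROPOSITION 2.** *For any $\lambda_k\ge0$, any $N$ and any $i$, the smallest interval containing $[-R,R]$ and $u_i^0,\dots,u_i^N$ has length at most $e^R-1$.*

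*Proof.* Choose $i$ so that this interval $[Q,P]$ is longest. Suppose $P=u_i^j>R$ and $Q=u_i^l<-R$. Then $j,l\ge1$, and $u^j-u^l$ has its maximum at $i$. The maximum principle and (4.1) contradict (4.2). By symmetry we may therefore assume $Q=-R$.

If $P=R$, the length is $2R\le e^R-1$. Otherwise $P=u_i^j$ with $j\ge1$, and $u^j$ has its maximum at $i$. Its predecessor $y\in[-R,P]$ satisfies $H_y(P)\le0$. By (3.1), $0\le P-y\le e^{-y}-1$. Hence $y\le0$ and $P\le\psi(-R)=e^R-1-R$. □

**THEOREM 4.** *Let $R\ge2$ and $t_k=1$, and let $A$ be admissible.*

(a) *If $\lambda_k=0$ for all $k$, then for every system* (1.1) *and every starting point with $\varepsilon_0\le R$, we have $\varepsilon_N\le1$ whenever $N\ge e^R-1$.*

(b) *If $n\ge e^R$, there are a system* (1.1) *with matrix $A$ and a starting point with $\varepsilon_0=R$ such that, for all choices of $\lambda_k\ge0$, we have $\varepsilon_N>1$ whenever $N\le e^R-R-1$.*

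*Proof.* (a) For $k\le N$, let $\omega_k$ be the largest, over $i$, of the diameters of the sets $\{0,u_i^k,\dots,u_i^N\}$. We show that

$$\omega_{k+1}\le\psi(\omega_k),\qquad k<N. \tag{4.3}$$

Suppose $\omega_{k+1}=P-Q>0$ is attained in component $i$, with endpoints $Q<P$. The zero vector is a fixed point of the iteration, and we regard it as its own predecessor. The maximum principle gives

$$H_y(P)\le H_{y'}(Q), \tag{4.4}$$

where the predecessors $y,y'$ belong to $[Q,P]\cup\{u_i^k\}$. By (4.2), $u_i^k$ lies outside $[Q,P]$. By symmetry, assume $u_i^k=P+\gamma$ with $\gamma>0$. Put $\omega=P+\gamma-Q\le\omega_k$.

The constant $F_*$ cancels in (4.4), and what remains is linear in $F$. So (4.4) holds for at least one of the functions $F(w)=e^w$ and $F(w)=-e^{-w}$.

In the first case, convexity gives $e^y(1+P-y)\le e^Q$. This is impossible for $y\in[Q,P]$. Hence $y=P+\gamma$, and $\gamma\ge1-e^{-\omega}$.

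In the second case, concavity gives $e^{-y'}(1+y'-Q)\le e^{-P}$. This is impossible for $y'\in[Q,P]$. Hence $y'=P+\gamma$, and $\gamma\ge\log(1+\omega)\ge1-e^{-\omega}$.

In both cases $\omega_{k+1}=\omega-\gamma\le\psi(\omega)\le\psi(\omega_k)$, which is (4.3).

The inequality $e^a-1\le(e-1)a$ on $[0,1]$, with $a=e^{-\omega}$, gives $e^{\psi(\omega)}-1\le(e^\omega-1)/e$ for all $\omega\ge0$. By Proposition 2, $\omega_0\le e^R-1\le N$. Thus $e^{\omega_N}-1\le1$, and $\varepsilon_N=\omega_N\le\log2$.

(b) Take $\alpha_i=\Lambda^i$, $\beta_i=1$, $u^*=0$ and $u_i^0=-R$, where $\Lambda$ is large. By Proposition 2, $\|u^k\|\le e^R$ for all $\Lambda$ and all $\lambda_k$. Dividing (4.1) by $\alpha_i$ and writing $y=u_i^k$, we obtain

$$u_i^{k+1}=y+\frac{1-e^y+o(1)}{e^y+\lambda_k/\alpha_i+o(1)}\qquad(\Lambda\to\infty),$$

uniformly in $i$, $k$ and the parameters.

For each $k$, at most one $i$ has $\Lambda^{-1/2}<\lambda_k/\alpha_i<\Lambda^{1/2}$. Since $N<n$, some $i$ avoids this range in all of the first $N$ steps. In that component each step is within $o(1)$ of either the identity or $\psi$. By uniform continuity on bounded intervals, $u_i^N$ is within $o(1)$ of one of the iterates $\psi^j(-R)$, $0\le j\le N$, again uniformly in the parameters.

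Now $\psi(-R)=e^R-R-1>1$ and $\psi(y)>y-1$. Hence $|\psi^j(-R)|>1$ for all $0\le j\le e^R-R-1$. There are finitely many such $j$, so one sufficiently large $\Lambda$ serves for every choice of parameters. □

We close with two remarks on scope. First, the lower bounds use many unknowns and reaction terms which are large compared with $A$. Those which allow $\lambda_k>0$ also use weights spread over many scales. They apply to the scalar parameters in (1.3). They do not cover componentwise limiting of the correction [3], box-constrained steps [4], or a shift matrix adapted to the coefficients.

Second, the exponent is determined here for damping subject to (2.7) and for time steps alone. When bounded $t_k$ and arbitrary $\lambda_k$ are allowed without a descent requirement, Theorems 2 and 3 place it between $R/4$ and $R/2$. We have not determined its exact value.
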